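\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\def\sC{\mathsf{C}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cB{\mathcal{B}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Optimal Transfer Learning in Random-effects Discriminant Analysis with Non-Gaussian Effects and Unknown Covariance}
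\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from related populations can improve high-dimensional discriminant analysis in a target population. In a model with correlated random effects, Zhang, Auddy and Li found the limiting error of a weighted sum of ridge discriminants, together with the best weights. This paper determines the smallest limiting error over all classifiers. The effects may have any nondegenerate centered joint law with four moments, the covariance matrix is unknown, and the dimension is proportional to the sample sizes. When the error is averaged over the orientation of the covariance matrix, the optimal limit is $\Phi(-\sqrt{q_*})$, where $q_*$ is obtained from a matrix fixed-point equation. This holds at all but countably many signal strengths. One classifier attains the limit without knowing the law of the effects or the covariance spectrum. For every orientation it is asymptotically at least as accurate as the best weighted ridge rule. For most orientations it is strictly better whenever the effects have no Gaussian linear combination. The gain in error can be arbitrarily close to $1/2$, even when the source and target effects are uncorrelated.
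\end{abstract}

\section{Introduction}

Classification studies in genomics and medicine often have about as many features as subjects, and related studies are often available. Random-effects models describe this situation by letting each feature make a small random contribution to the separation of the classes in each study. Two difficulties then arise together. The dependence among the studies must be learned, and the covariance matrix of the features cannot be estimated consistently.

\citet{dw} computed the limiting error of regularized discriminant analysis under random effects. \citet{zal} extended the analysis to $K$ populations. Their classifier, TL-RDA, is a weighted sum of $K$ ridge discriminants. Their main theorem (Theorem 4.1 in the arXiv version) gives its limiting error, which they then minimize over the weights. \citet{zflh} obtain limits and optimal weights when a deterministic signal is shared and the covariance is spiked. For a single population, \citet{lolas} optimizes over nonlinear shrinkage of the sample eigenvalues. All of these results concern a prescribed family of linear rules, and they depend on the effects through their first two moments only. Optimality over all multi-task classifiers has been studied for isotropic noise and spherically distributed effects \citep{tcp,nc}. Empirical Bayes classifiers use the whole distribution of the effects, but are built on a working model of independent features \citep{gp,dz}.

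In this paper we find the optimal limiting error over all classifiers in the model of \citet{zal}, for a general law of the effects and a general unknown covariance matrix. We also construct a classifier that attains it from the data alone. The proof shows that, given the sample covariance matrix, the noise in the class means can be replaced by Gaussian noise whose covariance is the shrinkage estimate of \citet{lp}. It then shows that this replacement preserves the relevant posterior moments, and that these moments determine the error at a new observation.

One auxiliary step concerns Gaussian noise with a known, randomly oriented covariance. The formula needed there is the $K$-variate form of the replica prediction of \citet{tuk} and \citet{tcvs}. For scalar signals, \citet{bmmk} proved it for certain matrix products and \citet{lfsw} at high temperature; see also \citet{oai} for the related Ising model. We claim no novelty for this step and include a proof to keep the paper self-contained. That proof draws on the Hamilton--Jacobi method \citep{mourrat,cmx} and on adaptive interpolation \citep{bm}. The use of a weak side channel to obtain posterior concentration is also standard \citep{barbier}. Our treatment of the test point adapts the cavity argument of \citet{nc} to an unknown covariance.

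Section 2 describes the model and the classifier. Section 3 states the assumptions and the random matrix results that we use. Section 4 gives the optimal error and compares it with that of TL-RDA. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

\section{Transfer Learning via Empirical Bayes Discriminant Analysis}\label{sec:method}

Populations $1,\dots,K-1$ are sources and population $K$ is the target. Population $k$ supplies $n_k/2$ independent observations from each of the two classes
\[
N(\bar\mu_k+y\delta_k,\Sigma),\qquad y=\pm1 .
\]
The test label $y_0$ is uniform on $\{-1,1\}$, and the test point is $x_0\sim N(\bar\mu_K+y_0\delta_K,\Sigma)$. Let $\hat\delta_k$ be half the difference of the two class means in sample $k$. Let $\hat\Sigma_k$ be the within-class sample covariance, with $n_k-2$ degrees of freedom, and let $\hat\mu_K$ be the mean of the target sample. TL-RDA is the linear rule with direction
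\[
\sum_{k=1}^Kw_k(\hat\Sigma_k+\tau_kI)^{-1}\hat\delta_k ,
\]
for weights $w_k$ and penalties $\tau_k>0$. Its variant TLP-RDA uses the pooled sample covariance in every term.

Our classifier uses the statistics
\begin{equation}\label{eq:stats}
x=\frac{x_0-\hat\mu_K}{\sqrt{1+1/n_K}},\qquad
S=\frac1N\Big\{\sum_k(n_k-2)\hat\Sigma_k+xx^\top\Big\},\qquad
Y=\sqrt p\,(\hat\delta_1,\dots,\hat\delta_K),
\end{equation}
where $N=\sum_k(n_k-2)+1$. Note that the test point is counted in $S$. Put $\Gamma_p=\diag(p/n_1,\dots,p/n_K)$. Throughout, $Z$ and $Z'$ denote arrays of standard normal variables, independent of everything else.

A \emph{candidate} consists of a working law $\pi'$ on $\RR^K$, two positive functions $\ell',f'$ on $[0,\infty)$, and a number $\eps\in[0,1]$. With $S$ held fixed, let $Q_u$ be the density on $\RR^{p\times K}$ of
\[
\Theta'+\ell'(S)^{1/2}Z'\Gamma_p^{1/2}+\sqrt u\,Z,
\]
where $\Theta'$ has i.i.d.\ rows with law $\pi'$. The candidate draws $u$ uniformly from $[0,\eps]$, sets $Y_u=Y+\sqrt uZ$, and computes
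\begin{equation}\label{eq:cand}
\hat\Theta=Y_u+\ell'(S)\,\nabla\log Q_u(Y_u)\,\Gamma_p,\qquad
d=p^{-1/2}f'(S)\hat\Theta e_K,\qquad \hat y=\sign(d^\top x).
\end{equation}
For $\eps=0$, Tweedie's formula identifies $\hat\Theta$ as the posterior mean in the working model. The added noise protects against small errors in that model.

We let $\pi'$ range over finite Gaussian mixtures with rational parameters, and $\eps$ over rational numbers. The functions $\ell',f'$ range over positive, bounded, continuous piecewise linear functions with finitely many rational nodes and rational values there. Fix an enumeration of this countable family. The classifier \emph{TL-EBDA}, denoted by $\hat y_{EB}$, holds out $\lceil\sqrt p\rceil$ target observations from each class. It trains the first $p$ candidates on the remaining data and uses one that makes the fewest errors on the held-out observations. It requires no population parameter.

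\section{Assumptions on the Random Effects and the Covariance}

\subsection{Classification Weights}

\begin{assumption}[Random effects]\label{as:effects}
The number $K$ is fixed. The rows of $\Theta=\sqrt p\,(\delta_1,\dots,\delta_K)$ are independent copies of $\theta\sim\pi$. The law $\pi$ is fixed and has mean zero, finite fourth moments, and covariance $\Omega=(\rho_{kk'}\alpha_k\alpha_{k'})\succ0$. The centers $\bar\mu_k$ are arbitrary deterministic vectors.
\end{assumption}

Here $\alpha_k^2$ and $\rho_{kk'}$ are the signal strengths and correlations of \citet{zal}. The other features of $\pi$ enter through a $K$-dimensional denoising problem. For a $K\times K$ matrix $r\succeq0$, define the mutual information and the error matrix
\[
i(r)=I(\theta;\,r^{1/2}\theta+Z),\qquad \mmse(r)=\EE\Cov(\theta\mid r^{1/2}\theta+Z).
\]

\subsection{Random Matrix Assumption and Shrinkage Functions}

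\begin{assumption}[Proportional regime]\label{as:rmt}
As $p\to\infty$, $p/n_k\to\gamma_k\in(0,\infty)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[a,b]\subset(0,\infty)$, and their empirical law converges to $H$.
\end{assumption}

Write $\Gamma=\diag(\gamma_1,\dots,\gamma_K)$ and $\bar\gamma=(\sum_k\gamma_k^{-1})^{-1}$. Suppose that $NS$ is Wishart with scale $\Sigma$ and $N$ degrees of freedom, where $p/N\to\bar\gamma$. The spectral law of $S$ converges to the Marchenko--Pastur law $F$ associated with $(H,\bar\gamma)$. Its companion Stieltjes transform $v$ extends continuously from the upper half-plane to $(0,\infty)$, where $F$ has a density proportional to $\operatorname{Im}v$ \citep{sc}. Thus $F$ is carried by the open set $\cB=\{\lambda>0:\operatorname{Im}v(\lambda)>0\}$ and, if $\bar\gamma>1$, by an isolated atom at zero. \citet{lp} show that, for $j=\pm1$ and $\operatorname{Im}z>0$,
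\[
\frac1p\tr[\Sigma^j(S-z)^{-1}]\to-\frac1z\int\frac{t^j\,dH(t)}{1+tv(z)}\quad\text{almost surely.}
\]
Stieltjes inversion then gives
\begin{equation}\label{eq:LP}
\frac1p\tr[\Sigma\,\phi(S)]\to\int\phi\,\ell\,dF,\qquad
\frac1p\tr[\Sigma^{-1}\phi(S)]\to\int\phi f\,dF,
\end{equation}
where $\ell$ and $1/f$ take values in $[a,b]$ and, on $\cB$,
\[
\ell(\lambda)=\frac1{\lambda|v(\lambda)|^2},\qquad
f(\lambda)=\frac{\bar\gamma-1}{\lambda}-2\operatorname{Re}v(\lambda).
\]
If $\bar\gamma>1$, the values at zero are determined by taking $\phi=1$ in \eqref{eq:LP}. Otherwise put $\ell(0)=1/f(0)=a$. We extend both functions off $\cB$ by their values at zero, so that they are continuous $F$-almost everywhere. Since $\|S\|$ has bounded moments, \eqref{eq:LP} holds in $L^1$ for every $F$-almost everywhere continuous $\phi$ of polynomial growth.

\section{Asymptotic Analysis of Classification Errors}

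\subsection{Optimal Classification Error}

Put $s(\lambda)=\Gamma^{-1}/\ell(\lambda)$. For a $K\times K$ matrix $\eta\succ0$, define
\begin{gather*}
g(\eta)=\int\{\eta+s(\lambda)\}^{-1}dF(\lambda),\qquad r(\eta)=g(\eta)^{-1}-\eta,\\
\Psi(\eta)=i(r(\eta))+\frac12\int\log\det\big[\{\eta+s(\lambda)\}g(\eta)\big]dF(\lambda).
\end{gather*}
Note that $\Gamma^{-1}/b\preceq r(\eta)\preceq\Gamma^{-1}/a$. We call $\eta$ a \emph{fixed point} if
\begin{equation}\label{eq:fp}
\mmse(r(\eta))=g(\eta).
\end{equation}
The model is \emph{regular} if $\Psi$ has exactly one minimizer $\eta_*$ among the fixed points. This allows \eqref{eq:fp} to have several solutions.

\begin{proposition}[Existence and regularity]\label{pr:reg}
A minimizing fixed point exists, and every fixed point satisfies $\eta\succeq\Omega^{-1}$. For any $\pi$, $H$ and $\Gamma$, the model with effects $\sqrt t\,\theta$ is regular for all but countably many $t>0$. If $\pi$ is Gaussian, the only fixed point is $\Omega^{-1}$.
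\end{proposition}

Define
\begin{equation}\label{eq:q}
q(\eta)=\int\lambda f(\lambda)^2\,\big[\Omega-\{\eta+s(\lambda)\}^{-1}\big]_{KK}\,dF(\lambda),
\qquad q_*=q(\eta_*),\quad q_0=q(\Omega^{-1}).
\end{equation}
Proposition \ref{pr:reg} implies that $q_*\ge q_0>0$.

A lower bound for unknown covariance must exclude rules that have $\Sigma$ built into them. For an orthogonal matrix $O$, we therefore let $Err_O(\hat y)$ be the probability that $\hat y\ne y_0$ when the covariance is $\Sigma_O=O\Sigma O^\top$. This probability is over the effects, the training data and the test point. We write $\EE_O$ for the average over Haar measure.

\begin{theorem}[Optimal asymptotic classification error]\label{th:main}
Let Assumptions \ref{as:effects} and \ref{as:rmt} hold. In parts (i) and (ii), let the model be regular.
\begin{enumerate}[label=(\roman*)]
\item Every sequence of classifiers $\hat y$ satisfies
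\[
\liminf_{p\to\infty}\EE_O\,Err_O(\hat y)\ge\Phi(-\sqrt{q_*}).
\]
The classifiers may be randomized and may know $\pi$, the centers $\bar\mu_k$ and all eigenvalues of $\Sigma$.
\item For Haar distributed $O$, $Err_O(\hat y_{EB})\to\Phi(-\sqrt{q_*})$ in probability.
\item With or without regularity, $\limsup_{p\to\infty}\sup_O Err_O(\hat y_{EB})\le\Phi(-\sqrt{q_0})$.
\end{enumerate}
\end{theorem}

\begin{remark}
Along a sample eigenvector with eigenvalue $\lambda$, the $K$ effects are observed with effective precision $s(\lambda)$. The matrix $\eta_*$ acts as their prior precision, and $\eta_*-\Omega^{-1}$ measures the gain from their non-Gaussian law. For $\Sigma=I$ we have $\ell=f=1$ and $q_*=\alpha_K^2-\mmse(\Gamma^{-1})_{KK}$. If $\pi$ is also Gaussian, this agrees with the supervised formula of \citet{nc}.
\end{remark}

\subsection{Comparison with Weighted Ridge Estimates}

Let $e_{RDA}$ be the infimum, over all weights and penalties, of the limiting errors that \citet{zal} obtain for TL-RDA and TLP-RDA. These limits depend on the model only through $\Omega$, $H$ and $\Gamma$.

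\begin{proposition}[Gain over TL-RDA]\label{pr:gain}
\begin{enumerate}[label=(\roman*)]
\item We always have $e_{RDA}\ge\Phi(-\sqrt{q_0})$.
\item Suppose that the model is regular and that $c^\top\theta$ is non-Gaussian for every $c\ne0$. Then $q_*>q_0$, and hence $\Phi(-\sqrt{q_*})<e_{RDA}$.
\item For every $H$ and every $\epsilon>0$, there is a regular model with $K=2$ and $\rho_{12}=0$ in which $e_{RDA}>1/2-\epsilon$ and $\Phi(-\sqrt{q_*})<\epsilon$.
\end{enumerate}
\end{proposition}

Part (i) and Theorem \ref{th:main}(iii) show that TL-EBDA is asymptotically no worse than optimally tuned TL-RDA, for every deterministic sequence of covariance matrices. The non-Gaussianity condition in (ii) holds for every bounded law and every law with an atom, including spike-and-slab laws. In the example for (iii), the source effects determine the target effects although the two are uncorrelated. The optimal TL-RDA weight for such a source is zero.

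\section{Discussion}

Theorem \ref{th:main} replaces optimality among weighted ridge rules by optimality among all classifiers. It also shows that the value of a source depends on the joint law of the effects, and can be large when all correlations vanish.

The result has several limits. The exact optimum refers to a Haar-typical orientation, for which we do not impose the normalization $\Sigma_{jj}=1$ of \citet{zal}. For a specified orientation we prove only the upper bound in part (iii). We do not identify the limit at the exceptional signal strengths. Finally, \eqref{eq:cand} has a closed form for a Gaussian working law but otherwise requires a high-dimensional integral, and we make no claim that $q_*$ is attainable in polynomial time. Unbalanced classes and population-specific covariance matrices are not treated.

\appendix
\section{Appendix}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. A $p\times K$ matrix is also viewed as a vector made of its $p$ rows. A \emph{block diagonal} matrix on this space has $p$ symmetric blocks of size $K\times K$. A scalar added to a matrix stands for a multiple of the identity. The symbol $\omega(\eps)$ denotes a quantity that does not depend on $p$ and tends to zero with $\eps$.

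\subsection{Proofs of Propositions}

\begin{proof}[Proof of Proposition \ref{pr:reg}]
Equation \eqref{eq:fp} says that $\eta=\mmse(r)^{-1}-r$ with $r=r(\eta)$. Comparison with the best linear estimator gives $\mmse(r)\preceq(\Omega^{-1}+r)^{-1}$, with equality for Gaussian $\pi$. Hence $\eta\succeq\Omega^{-1}$, and in the Gaussian case \eqref{eq:fp} is equivalent to $\eta=\Omega^{-1}$. Existence and regularity are established in Steps 3 and 4 of the proof of Lemma \ref{lem:gauss}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:gain}]
(i) Neither side changes if we take $\pi=N(0,\Omega)$ and $\bar\mu_k=0$. This model is regular, with $q_*=q_0$. In it, the errors of TL-RDA and TLP-RDA do not depend on $O$, since both rules are invariant under a common rotation of all observations. Apply Theorem \ref{th:main}(i).

(ii) By \eqref{eq:q} it suffices to show that $\eta_*\succ\Omega^{-1}$. Put $r=r(\eta_*)$, and let $y=\theta+r^{-1/2}Z$ have density $P$. If $\eta_*-\Omega^{-1}$ is singular, so is $(\Omega^{-1}+r)^{-1}-\mmse(r)$. Then $\EE[z^\top\theta\mid y]$ is linear in $y$ for some $z\neq0$. Tweedie's formula gives $z^\top r^{-1}\nabla\log P(y)=-c^\top y$ for some $c$. Here $c\ne0$, because a density cannot be constant along a direction. Integration by parts yields
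\[
\EE[c^\top y\;\phi(c^\top y)]=(z^\top r^{-1}c)\,\EE\phi'(c^\top y)
\]
for smooth Lipschitz $\phi$. By Stein's characterization, $c^\top y$ is Gaussian. Dividing characteristic functions shows that $c^\top\theta$ is Gaussian, a contradiction.

(iii) Let $\xi,\zeta$ be independent random signs, and take $\theta=(L\zeta(1+\xi),\,\alpha\xi)^\top$ and $\gamma_1=1$. Then $\Omega=\diag(2L^2,\alpha^2)$. Since $a/b^2\le\int\lambda f^2dF\le b/a^2$, we have
\[
q_0\le \frac{b\,\alpha^4}{a^3\gamma_2},\qquad q(\eta)\ge\frac a{b^2}\big(\alpha^2-\|\eta^{-1}\|\big)
\]
for every fixed point $\eta$. Choose $\alpha$ large, and then $\gamma_2$ so large that $\Phi(-\sqrt{q_0})>1/2-\epsilon$. The first coordinate of $\theta$ lies in $\{0,\pm2L\}$ and determines $\theta$. A Gaussian tail bound therefore gives $\mmse(\Gamma^{-1}/b)\to0$ as $L\to\infty$. Since $\eta\succeq\mmse(\Gamma^{-1}/b)^{-1}-\Gamma^{-1}/a$, we get $\|\eta^{-1}\|\to0$ uniformly over fixed points. Both strict inequalities now hold for large $L$. They persist under a slight rescaling of $\theta$, which can be chosen to make the model regular.
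\end{proof}

\subsection{Technical Lemmas and Their Proofs}

We use the following published facts.

\begin{enumerate}[label=(F\arabic*)]
\item Let $W$ have finite fourth moments, let $\cD$ be any side data, and put $\sC_V=\Cov(W\mid\cD,V^{1/2}W+Z)$. The function $V\mapsto I(W;V^{1/2}W+Z\mid\cD)$ is concave on $V\succeq0$, with gradient $\EE\sC_V/2$. For $V\succ0$, the derivative of $\EE\sC_V$ in the direction $B$ is $-\EE[\sC_VB\sC_V]$. Two such observations with independent noises are equivalent to one with the sum of their matrices $V$ \citep{gsv,rpd}.
\item Let $P_u,Q_u$ be the convolutions with $N(0,uI)$ of two laws with finite second moments. For $u>0$, the entropy of $P_u$ has derivative $\frac12\EE_{P_u}|\nabla\log P_u|^2$, and $\KL(P_u\|Q_u)$ has derivative $-\frac12\EE_{P_u}|\nabla\log P_u-\nabla\log Q_u|^2$ \citep{verdu}.
\item The density $P$ of $B+\sqrt\kappa Z$ satisfies $|\nabla\log P(y)|\le(3|y|+4\EE|B|)/\kappa$ \citep[Proposition 2]{pw}.
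\item If $T\succeq\kappa I$ and $\Xi$ has density $P$, then $W_2^2(P,N(0,T^{-1}))\le\kappa^{-2}\EE|\nabla\log P(\Xi)+T\Xi|^2$, where $W_2$ is the Wasserstein distance. This combines the Gaussian transport and logarithmic Sobolev inequalities \citep{bgl}.
\item The Poincar\'e constant is $1$ for the standard Gaussian law and $O(1/p)$ for Haar measure on $SO(p)$ with the Frobenius metric \citep[Section 4.4]{agz}.
\end{enumerate}

\begin{lemma}\label{lem:ent}
Let $Y,Y'$ be coupled random vectors with densities $P,P'$. Suppose that each density is a convolution with $N(0,\kappa I)$ for a fixed $\kappa>0$, that $\EE|Y|^2+\EE|Y'|^2=O(p)$, and that $\EE|Y-Y'|^2\le\epsilon^2p$. Then
\[
\KL(P\|P')=O(\epsilon p),\qquad \EE|\log P(Y)-\log P'(Y')|=O(\epsilon p+1).
\]
\end{lemma}

\begin{proof}
The argument is that of \citet{pw}. By (F3) and the Cauchy--Schwarz inequality, both $\log P(Y)-\log P(Y')$ and $\log P'(Y')-\log P'(Y)$ are $O(\epsilon p)$ in $L^1$. The sum of their means is $\KL(P\|P')+\KL(P'\|P)$. The second claim follows from $\EE|\log(P/P')(Y)|\le\KL(P\|P')+2$.
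\end{proof}

In Lemmas \ref{lem:conc}--\ref{lem:transfer}, $U$ is Haar orthogonal and independent of $\Theta$, and $W=U^\top\Theta$. Given data $\cD$, we write $Y^V=V^{1/2}W+Z$, define $\sC_V$ as in (F1), and put $\sC=\sC_0$. The matrices $V$ are deterministic and block diagonal.

\begin{lemma}\label{lem:conc}
Suppose that
\begin{enumerate}[label=(\alph*)]
\item $\lim_{\eps\downarrow0}\limsup_pp^{-1}\EE\tr(\sC-\sC_{\eps I})=0$;
\item for every sequence $0\preceq V\preceq I$, the conditional log density $\log P(Y^V\mid\cD)$ differs from its mean by $o(p)$ in $L^1$.
\end{enumerate}
Then $\EE|\sC|^2=o(p^2)$, and $\tr(V\sC)-\EE\tr(V\sC)=o(p)$ in $L^2$ whenever $\|V\|=O(1)$.
\end{lemma}

\begin{proof}
By (F1), $\int_0^\eps\EE|\sC_{uI}|^2du\le p\tr\Omega$. Hence $\EE|\sC_{uI}|^2=O(p/\eps)$ for some $u\le\eps$. The matrix $\sC-\EE[\sC_{uI}\mid\cD]$ is positive semidefinite, so its Frobenius norm is at most its trace. Thus
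\[
\EE|\sC|\le O(\sqrt{p/\eps})+\EE\tr(\sC-\sC_{\eps I}),
\]
and (a) gives $\EE|\sC|=o(p)$.

For the second claim we may assume by linearity that $0\preceq V\preceq I$. Put
\[
\iota=\log P(Y^{\eps V}\mid W)-\log P(Y^{\eps V}\mid\cD).
\]
The first term is a constant minus $|Z|^2/2$. By (b), $\iota$ and hence $\EE[\iota\mid\cD]$ are within $o(p)$ of their mean in $L^1$. Concavity in (F1), applied first to each conditional law and then on average, gives
\[
\EE[\iota\mid\cD]\le\tfrac\eps2\tr(V\sC),\qquad
\EE\iota\ge\tfrac\eps2\EE\tr(V\sC_{\eps V})\ge\tfrac\eps2\EE\tr(V\sC_{\eps I}).
\]
So $\tr(V\sC)-2\EE[\iota\mid\cD]/\eps$ is nonnegative and has mean at most $\EE\tr(\sC-\sC_{\eps I})$. With (a), this proves concentration in $L^1$. Both claims extend to $L^2$ by uniform integrability, because $\tr\sC/p\le\EE[|\Theta|^2/p\mid\cD]\to\tr\Omega$ in $L^2$.
\end{proof}

In the next two lemmas, $\lambda_1,\dots,\lambda_p\ge0$ are deterministic and their empirical law converges to $F$. Let $T$ be block diagonal with blocks $T_i=s(\lambda_i)$. For block diagonal $T'\succ0$, put
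\[
\cM(T')=\EE\Cov(W\mid U,\,W+T'^{-1/2}Z),\qquad I_p(T')=p^{-1}I(W;W+T'^{-1/2}Z\mid U),
\]
and let $\cM_i(T')$ be the diagonal blocks of $\cM(T')$. They satisfy $0\preceq\cM_i\preceq\Omega$.

\begin{lemma}[Gaussian noise]\label{lem:gauss}
If $\|T'\|=O(1)$, the data $\cD=(U,W+T'^{-1/2}Z)$ satisfy condition (b) of Lemma \ref{lem:conc}. If the model is regular, then uniformly over $\|T'-T\|\le\eps$,
\begin{equation}\label{eq:stable}
\frac1p\sum_i\big\|\cM_i(T')-(\eta_*+T_i)^{-1}\big\|\le\omega(\eps)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: condition (b).} Up to a constant, the log density in (b) is a difference of two terms of the form $\log P(y\mid U)$. Here $y=BW+Z$, and $B$ is a bounded deterministic map acting separately on each row of $W$. Again up to a constant, $\log P(y\mid U)=L-|y|^2/2$, where
\[
L=\log\int\exp\big\{\langle BU^\top\vartheta,y\rangle-|BU^\top\vartheta|^2/2\big\}\,\pi^{\otimes p}(d\vartheta).
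\]
Let $\phi$ be $L$ or $|y|^2/2$, viewed as a function of the independent variables $\Theta,Z,U$. Derivatives of $L$ are posterior averages, and a posterior draw has the same marginal law as $\Theta$. Therefore $\EE|\nabla_\Theta\phi|^4$, $\EE|\nabla_Z\phi|^4$ and $\EE|\nabla_U\phi|^2$ are $O(p^2)$. By (F5), $Z$ and $U$ contribute $O(p)$ to the variance of $\phi$. The two components of the orthogonal group give the same law, as one sees by changing the signs of the first column of $U$ and of the corresponding noise. Finally, $\phi$ is convex in $\Theta$. If $\theta_j'$ are independent copies of the rows $\theta_j$, the Efron--Stein inequality bounds the contribution of $\Theta$ by
\[
\EE\big[|\nabla_\Theta\phi|^2\max_j|\theta_j-\theta_j'|^2\big]=O(p^{3/2}).
\]
This proves (b).

For the remaining steps, replace $\theta$ by $\Gamma^{-1/2}\theta$ and $\eta$ by $\Gamma^{1/2}\eta\Gamma^{1/2}$. This preserves $\Psi$ and the fixed-point equation. We may thus assume that $T_i=\sigma_iI$, where $\sigma_i\in[\sigma_-,\sigma_+]=[1/b,1/a]$ and the empirical law of the $\sigma_i$ converges to a law $\nu$.

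\emph{Step 2: a consequence of rotation invariance.} For $t\ge0$ and symmetric $h\succ-t\sigma_-$, let $I_p(t,h)$ be the value of $I_p$ at the blocks $T'_i=h+t\sigma_i$. These functions are concave and uniformly Lipschitz, and $I_p(0,h)=i(h)$. Let $I(t,h)$ be a locally uniform limit along a subsequence. Consider a point with $t>0$ at which $I$ is differentiable. By concavity the gradients converge there and condition (a) holds, so Lemma \ref{lem:conc} applies. Put
\[
M=2\nabla_hI=\lim p^{-1}\sum_i\cM_i .
\]
By monotonicity $M\succeq\mmse(h+t\sigma_+)$. The latter matrix is positive definite, since the posterior of $\theta$ is equivalent to $\pi$.

Haar invariance gives $\cM(RT'R^\top)=R\cM(T')R^\top$ for $R=R_0\otimes I_K$ with $R_0$ orthogonal, where $\cM$ is defined in the same way for every positive definite matrix. Differentiate along a rotation of the $(i,j)$ plane, use (F1), and read off block $(i,j)$:
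\[
\cM_i-\cM_j=t(\sigma_j-\sigma_i)\,\EE[\sC_{ii}\sC_{jj}+\sC_{ij}^2].
\]
Pass to a further subsequence on which $p^{-1}\sum_j\sigma_j\cM_j\to M'$. Averaging over $j$ and using Lemma \ref{lem:conc}, we obtain
\[
\cM_i-M=t\cM_i(M'-\sigma_iM)+E_i,\qquad p^{-1}\sum_i\|E_i\|\to0 .
\]
With $\eta=(I-tM')M^{-1}$, this reads $\cM_i(\eta+t\sigma_i)=I+E_iM^{-1}$. For $\sigma\in\supp\nu$, choose indices with $\sigma_i\to\sigma$ and $E_i\to0$. Any limit point of these $\cM_i$ is a positive semidefinite inverse of $\eta+t\sigma$. Thus $\eta$ is symmetric and $\eta+t\sigma\succ0$ on $\supp\nu$. After discarding $o(p)$ indices,
\begin{equation}\label{eq:ward}
\frac1p\sum_i\|\cM_i-(\eta+t\sigma_i)^{-1}\|\to0,
\end{equation}
and consequently
\begin{equation}\label{eq:grad}
2\nabla_hI=\int(\eta+t\sigma)^{-1}d\nu,\qquad 2\partial_tI=\int\sigma\tr(\eta+t\sigma)^{-1}d\nu .
\end{equation}

\emph{Step 3: the value of $I(1,0)$.} First let $\nu$ have finite support. For $t\ge0$ and $m>0$, let $e=e(t,m)>-t\min\supp\nu$ be the solution of $\int(e+t\sigma)^{-1}d\nu=m$. Define the smooth functions
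\begin{gather*}
G(t,m)=\int\log(e+t\sigma)\,d\nu-em+\log m+1,\\
R=\partial_mG=\frac1m-e,\qquad \cH=\partial_tG=\int\frac{\sigma\,d\nu}{e+t\sigma}.
\end{gather*}
Then $G(0,m)=R(0,m)=0$, and
\[
\cH_m:=\partial_m\cH=\partial_tR=\frac{\int\sigma(e+t\sigma)^{-2}d\nu}{\int(e+t\sigma)^{-2}d\nu}\in[\sigma_-,\sigma_+].
\]
The derivative of this ratio in $e$ is $-2$ times a weighted covariance of $\sigma$ and $(e+t\sigma)^{-1}$, so it is nonnegative. Since $e$ decreases in $m$, $\cH$ is concave in $m$. We apply these functions to positive definite matrices through their eigenvalues. Klein's trace inequality gives
\begin{equation}\label{eq:klein}
\tr\cH(t,M')\le\tr\big[\cH(t,M)+\cH_m(t,M)(M'-M)\big],\qquad M,M'\succ0 .
\end{equation}
By \eqref{eq:grad}, $2\partial_tI=\tr\cH(t,2\nabla_hI)$ wherever $I$ is differentiable.

Fix $M\succ0$ and $h\succ-\sigma_-$. The path $h(t)=h+R(1,M)-R(t,M)$, $0\le t\le1$, stays in the domain of $I$. By Fubini's theorem, for almost every $h$ the function $I$ is differentiable at almost every point of the path. At such points \eqref{eq:klein} gives
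\[
2\frac d{dt}I(t,h(t))\le\tr[\cH(t,M)-\cH_m(t,M)M].
\]
Integrating, and using continuity in $h$, we find that for all $M\succ0$ and $h\succ-\sigma_-$,
\begin{equation}\label{eq:up}
I(1,h)\le i(h+R(1,M))+\tfrac12\tr[G(1,M)-R(1,M)M].
\end{equation}
For $M=g(\eta)$ with $\eta\succ0$, this becomes
\begin{equation}\label{eq:up2}
I(1,h)\le\Psi(\eta)+i(h+r(\eta))-i(r(\eta)).
\end{equation}

For the reverse bound, put $t_j=j/n$ and $h_n=0$, and proceed backwards in $j$. A limit of gradients at nearby points of differentiability gives a supergradient of $I$ at $(t_j,h_j)$. It has the form $\frac12(\tr\cH(t_j,M_j),M_j)$ with $M_j\succ0$. Set $v_j=\cH_m(t_j,M_j)$ and $h_{j-1}=h_j+v_j/n$. The new point is in the domain because $v_j\succeq\sigma_-$. Concavity and \eqref{eq:klein} give, for every $M\succ0$,
\[
I(t_j,h_j)-I(t_{j-1},h_{j-1})\ge\frac1{2n}\tr[\cH(t_j,M_j)-v_jM_j]\ge\frac1{2n}\tr[\cH(t_j,M)-v_jM].
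\]
Sum over $j$ and let $n\to\infty$ along a subsequence on which $h_0$ converges. Its limit $r$ satisfies $\sigma_-\preceq r\preceq\sigma_+$, and
\begin{equation}\label{eq:low}
I(1,0)\ge i(r)+\tfrac12\tr[G(1,M)-rM]\qquad\text{for all }M\succ0 .
\end{equation}
Take $M=\mmse(r)$, so that $r$ maximizes the concave function $i(\cdot)-\frac12\tr(\cdot\,M)$. Comparing \eqref{eq:up} with \eqref{eq:low} shows that $r'=R(1,M)\succ0$ is also a maximizer, and that \eqref{eq:up} is an equality at $h=0$. Thus $\mmse(r')=M$. It follows that $\eta=M^{-1}-r'\succeq\Omega^{-1}$ is a fixed point with $I(1,0)=\Psi(\eta)$.

For general $\nu$, round the $\sigma_i$ using a fine partition whose interior cut points are not atoms of $\nu$. This changes $I_p$ by at most a constant times the mesh. All fixed points lie in the compact set $\Omega^{-1}\preceq\eta\preceq\mmse(\sigma_+I)^{-1}$, and $g,r,\Psi$ are jointly continuous in $(\eta,\nu)$. Letting the mesh tend to zero, we see that \eqref{eq:up2} still holds, and that $I(1,0)=\Psi(\eta)$ for some fixed point. Hence a minimizing fixed point exists, and $I_p(T)$ converges to the minimum along the full sequence.

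\emph{Step 4: regularity.} By Step 3, $\cI(t)=\lim I_p(tT)$ exists for every $t>0$. It is concave. Suppose that it is differentiable at $1$. Then (F1) gives
\[
p^{-1}\tr\big[\cM((1-\eps)T)-\cM((1+\eps)T)\big]\le\omega(\eps)+o(1).
\]
If $\|T'-T\|\le\eps\sigma_-$, both $\cM(T')$ and $\cM(T)$ lie between these two matrices. Therefore
\begin{equation}\label{eq:equi}
p^{-1}\sum_i\|\cM_i(T')-\cM_i(T)\|\le\omega(\eps)+o(1).
\end{equation}
In particular, every subsequential limit $I$ is differentiable at $(1,0)$. For any minimizing fixed point $\eta_*$, \eqref{eq:up2} is an equality at $h=0$. Hence $2\nabla_hI(1,0)=\mmse(r(\eta_*))=g(\eta_*)$. The map $g$ applies a strictly decreasing function to the eigenvalues, so it is injective. Thus $\eta_*$ is unique, and it equals the matrix $\eta$ in \eqref{eq:grad}. Now \eqref{eq:ward} and \eqref{eq:equi} give \eqref{eq:stable}.

Conversely, suppose that $\eta_*$ is unique. At a point of differentiability of $\cI$, we have just shown that $2\cI'(t)=\int\sigma\tr(\eta_t+t\sigma)^{-1}d\nu$, where $\eta_t$ is the minimizing fixed point for $tT$. By compactness and continuity, $\eta_t\to\eta_*$ as $t\to1$. The one-sided derivatives of $\cI$ at $1$ therefore agree. So regularity is equivalent to differentiability, and it implies \eqref{eq:stable}. Finally, multiplying $T$ by $t$ is equivalent to multiplying $\theta$ by $\sqrt t$, and a concave function is differentiable outside a countable set.
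\end{proof}

\begin{lemma}[Nearly Gaussian noise]\label{lem:transfer}
Let the model be regular. Let $Y=W+\Xi$ and $\cD=(U,Y)$, where $\Xi$ is independent of $(U,\Theta)$. Suppose that the density $P_\Xi$ is a mixture of centered Gaussian densities with covariances between $\kappa I$ and $\kappa^{-1}I$, for a fixed $\kappa>0$, and that
\begin{equation}\label{eq:score}
\EE|\nabla\log P_\Xi(\Xi)+T\Xi|^2=o(p).
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item We have $\EE|\sC|^2=o(p^2)$. If $\|V\|=O(1)$, then $\tr(V\sC)=\sum_i\tr[V_i(\eta_*+T_i)^{-1}]+o(p)$ in $L^1$.
\item Consider a candidate with $\eps>0$, $a/2\le\ell'\le2b$ and $\varrho=W_2(\pi,\pi')+\|\ell-\ell'\|_{L^2(F)}\le1$. Let $D$ have blocks $\ell'(\lambda_i)\Gamma_p$, and let $Q_u$ be the density of $U^\top\Theta'+(D+u)^{1/2}Z$ given $U$. Put $\hat W=Y_u+D\nabla\log Q_u(Y_u)$, with $u$ uniform on $[0,\eps]$. Then
\[
\limsup_pp^{-1}\EE\big|\hat W-\EE[W\mid\cD]\big|^2\le\omega(\eps)+O(\varrho/\eps),
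\]
where $\omega$ and the implied constant do not depend on $\pi'$ or $\ell'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F4), we can couple $\Xi$ with $\Xi^\circ\sim N(0,T^{-1})$ so that $\EE|\Xi-\Xi^\circ|^2=o(p)$. Let $Y^\circ=W+\Xi^\circ$. Conditionally on $U$, Lemma \ref{lem:ent} compares $Y_u$ with $Y^\circ_u$ for $u\ge0$, and $(Y,Y^V)$ with $(Y^\circ,Y^V)$. Hence condition (b) passes from $Y^\circ$ to $Y$, and the corresponding entropies agree up to $o(p)$. So do the values of $I(W;Y^V\mid\cD)$ in the two models. Bound the increment of this information from $\eps V$ to $\eps'V$ by concavity, from above in one model and from below in the other. For $0\preceq V\preceq I$ and fixed $0\le\eps<\eps'\le1$, this gives
\begin{equation}\label{eq:oneside}
\EE\tr(V\sC_{\eps V})\ge\tr[V\cM(T+\eps'V)]-o(p).
\end{equation}
Let $\cM_*$ have blocks $(\eta_*+T_i)^{-1}$. Taking $\eps=0$, letting $\eps'\downarrow0$ and using \eqref{eq:stable}, we get
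\begin{equation}\label{eq:lowC}
\EE\tr(V\sC)\ge\tr(V\cM_*)-o(p)\qquad\text{for all bounded }V\succeq0 .
\end{equation}

The reverse inequality comes from the Fisher information. Let $\psi_u$ be the gradient of the log density of $Y_u$ given $U$, evaluated at $Y_u$, and put $J(u)=\EE|\psi_u|^2$. Differentiating the convolutions gives $\psi_0=\EE[\nabla\log P_\Xi(\Xi)\mid\cD]$ and $\psi_u=\EE[\psi_0\mid U,Y_u]$. Therefore
\begin{equation}\label{eq:tweedie}
\psi_0=-T(Y-\EE[W\mid\cD])+o(\sqrt p)\ \text{ in }L^2,\qquad J(0)-J(u)=\EE|\psi_0-\psi_u|^2 .
\end{equation}
Since $\Cov(\Xi\mid\cD)=\sC$ and $\EE|T\Xi|^2=\tr T+o(p)$, it follows that
\[
J(0)=\tr T-\EE\tr(T^2\sC)+o(p).
\]
In the Gaussian model the same calculation is exact. It gives $J^\circ(u)=\tr T_u-\tr[T_u^2\cM(T_u)]$, where $T_u=(T^{-1}+u)^{-1}$. Put $J_*=\tr T-\tr(T^2\cM_*)$. By (F2), the agreement of the entropies, and \eqref{eq:stable},
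\begin{equation}\label{eq:fisher}
J(0)\ge\frac1\eps\int_0^\eps J(u)\,du=\frac1\eps\int_0^\eps J^\circ(u)\,du+o(p)\ge J_*-p\,\omega(\eps)-o(p).
\end{equation}
Thus $\EE\tr(T^2\sC)\le\tr(T^2\cM_*)+o(p)$. Apply \eqref{eq:lowC} to both $V$ and $cT^2-V$, for a large constant $c$. This shows that \eqref{eq:lowC} is an equality up to $o(p)$. Then \eqref{eq:oneside} with $V=I$ and $\eps'=2\eps$ gives condition (a), and Lemma \ref{lem:conc} proves (i).

We now know that $J(0)=J_*+o(p)$. For uniform $u$, \eqref{eq:tweedie} and \eqref{eq:fisher} therefore give $\EE|\psi_0-\psi_u|^2\le p\,\omega(\eps)+o(p)$. Next, couple the rows of $\Theta'$ optimally with those of $\Theta$, and generate the working noise from the same normal variables as $\Xi^\circ$. This couples $Q_0$ with the law of $Y$ at $L^2$ distance $O(\varrho\sqrt p)+o(\sqrt p)$. Lemma \ref{lem:ent} and (F2) yield
\[
\EE|\psi_u-\nabla\log Q_u(Y_u)|^2\le O(\varrho p/\eps)+o(p).
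\]
By \eqref{eq:tweedie},
\[
\hat W-\EE[W\mid\cD]=\sqrt uZ+D\{\nabla\log Q_u(Y_u)-\psi_0\}+(D-T^{-1})\psi_0+o(\sqrt p).
\]
The first term has second moment at most $\eps pK$, and the second has just been bounded. By Jensen's inequality, \eqref{eq:score} and the coupling, the third has second moment at most $\EE|(D-T^{-1})T\Xi^\circ|^2+o(p)=O(\varrho^2p)+o(p)$. This proves (ii).
\end{proof}

In the next two lemmas $O$ is Haar distributed. Given $O$, the matrix $NS$ is Wishart with scale $\Sigma_O$ and $N$ degrees of freedom, where $p/N\to\bar\gamma$. Write $S=U\Lambda U^\top$ with ordered eigenvalues $\lambda_i$, choosing $U$ uniformly among the eigenbases. Put $A=U^\top\Sigma_O^{-1}U$.

\begin{lemma}\label{lem:vec}
The matrix $U$ is Haar distributed and independent of $(\Lambda,A)$. Given $\Lambda$, the law of $A$ is invariant under conjugation by diagonal sign matrices. Moreover,
\[
p^{-1}\sum_i\EE\{A_{ii}-f(\lambda_i)\}^2\to0 .
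\]
\end{lemma}

\begin{proof}
A common rotation of $\Sigma_O$ and $U$ preserves their joint law and fixes $(\Lambda,A)$. This gives the first claim. By Bayes' formula, the law of $A$ given $\Lambda$ has density proportional to $\exp(-\frac N2\sum_i\lambda_iA_{ii})$ with respect to the law of $O\Sigma^{-1}O^\top$. This gives the second claim.

Let $\lambda_i>\lambda_j$ and $\xi=A_{ii}-A_{jj}$. Exchanging the indices $i,j$ of $A$ preserves the reference law and reverses the sign of $\xi$. Hence
\begin{equation}\label{eq:swap}
\EE[\xi_+\mid\Lambda]=\EE\big[\xi_-e^{-N(\lambda_i-\lambda_j)\xi_-/2}\mid\Lambda\big]\le\frac2{N(\lambda_i-\lambda_j)} .
\end{equation}
Divide a compact interval in $\cB$ into consecutive short intervals $B_1,B_2,\dots$ of equal length. With probability tending to one, each contains a positive fraction of the eigenvalues. By \eqref{eq:LP}, the average $\bar A_l$ of $A_{jj}$ over $\lambda_j\in B_l$ converges to the $F$-average of $f$ over $B_l$. For $\lambda_i\in B_l$, \eqref{eq:swap} shows that $(A_{ii}-\bar A_{l-2})_+$ and $(\bar A_{l+2}-A_{ii})_+$ have conditional mean $O(1/N)$. Let $p\to\infty$, then let the common length tend to zero, and finally exhaust $\cB$ by finite unions of compact intervals. Since $f$ is continuous on $\cB$ and all terms are bounded, the eigenvalues in $\cB$ contribute $o(1)$.

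If $\bar\gamma>1$, then given $(S,O)$ each null eigenvector is uniform on the unit sphere of a space of dimension $p-N\asymp p$. The corresponding $A_{ii}$ has conditional variance $O(1/p)$, and its conditional mean tends to $f(0)$ by \eqref{eq:LP}. All remaining eigenvalues form a vanishing fraction.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\Xi=\Sigma_O^{1/2}Z\in\RR^{p\times K}$, and let $\psi$ be the gradient of its log density given $S$, evaluated at $\Xi$. Then $\EE|\psi+\ell(S)^{-1}\Xi|^2=o(p)$.
\end{lemma}

\begin{proof}
The matrix $S^+=(NS+\Xi\Xi^\top)/(N+K)$ is a sample covariance with $N+K$ degrees of freedom, and it is sufficient for $O$. Differentiating the mixture density gives $\psi=-\EE[\Sigma_O^{-1}\mid S^+]\,\Xi$. By Lemma \ref{lem:vec}, the bounded matrix $\EE[\Sigma_O^{-1}\mid S^+]-f(S^+)$ has mean squared Frobenius norm $o(p)$. Exchangeability of the $N+K$ samples gives $\EE[\Xi\Xi^\top\mid S^+]=KS^+$. For every polynomial $\chi$ we thus have
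\[
p^{-1}\EE|\psi+\chi(S^+)\Xi|^2\to K\int\lambda(f-\chi)^2dF .
\]
The right side can be made smaller than any given $\epsilon>0$.

By \eqref{eq:LP} and concentration of Gaussian quadratic forms, each matrix $\Xi^\top S^j\Xi/(N+K)$ converges, with all moments, to a deterministic multiple of $I_K$. Expanding the powers of $S^+$ shows that $\chi(S^+)\Xi=\tilde\chi(S)\Xi+o(\sqrt p)$ in $L^2$, for a deterministic polynomial $\tilde\chi$.

Let $\bar\Sigma=\EE[\Sigma_O\mid S]$. By Lemma \ref{lem:vec} it is diagonal in the basis $U$, with entries in $[a,b]$. We have $\EE[\Xi\Xi^\top\mid S]=K\bar\Sigma$ and, by integration by parts, $\EE[\psi\Xi^\top\mid S]=-KI$. Hence
\[
\EE|\psi+\tilde\chi(S)\Xi|^2=\EE|\psi+\bar\Sigma^{-1}\Xi|^2+\EE|\{\tilde\chi(S)-\bar\Sigma^{-1}\}\Xi|^2 .
\]
The left side is at most $\epsilon p+o(p)$. The first term on the right does not depend on $\epsilon$, so it is $o(p)$.

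It remains to replace $\bar\Sigma$ by $\ell(S)$. Clip $\tilde\chi$ to $[1/b,1/a]$, and let $\phi$ be the reciprocal of the result. The second term on the right gives $\EE|\bar\Sigma-\phi(S)|^2\le O(\epsilon p)+o(p)$. By \eqref{eq:LP},
\[
\EE\tr\big[\{\bar\Sigma-\ell(S)\}\{\ell(S)-\phi(S)\}\big]=o(p).
\]
Therefore $\EE|\bar\Sigma-\ell(S)|^2\le\EE|\bar\Sigma-\phi(S)|^2+o(p)$. Letting $\epsilon\downarrow0$ shows that the left side is $o(p)$. Thus $\EE|\{\bar\Sigma^{-1}-\ell(S)^{-1}\}\Xi|^2=o(p)$.
\end{proof}

\subsection{Proof of the Theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Step 1: reduction.} Consider the following experiment, conditionally on $(O,\Theta)$. We observe $Y=\Theta+\Sigma_O^{1/2}Z\Gamma_p^{1/2}$ and an independent $N\times p$ matrix $\mathbf R$ with independent rows. The first $N-1$ rows are $N(0,\Sigma_O)$. The last row is $x\sim N(y\delta_K,\Sigma_O)$. Denote the joint law of all variables by $\PP_y$, for $y\in\{-1,0,1\}$, and put $S=\mathbf R^\top\mathbf R/N$.

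If the $\bar\mu_k$ are known, an orthogonal transformation of each sample turns the original data into this experiment, with $N=\sum_k(n_k-1)+1$. The statistics \eqref{eq:stats} also have this form, with their own $N$, except that the mean of $x$ is multiplied by $(1+1/n_K)^{-1/2}$. That factor changes the law by $o(1)$ in total variation, uniformly in $O$. Holding out $o(p)$ observations does not change $\Gamma$. It therefore suffices to study this experiment when $p/N\to\bar\gamma$.

Put $\beta=\Sigma_O^{-1}\delta_K$ and $\Delta=\alpha_K^2\int t^{-1}dH(t)$. Then
\[
\frac{d\PP_y}{d\PP_0}=\exp\big(y\beta^\top x-\beta^\top\Sigma_O\beta/2\big),\qquad y=\pm1 .
\]
From now on, all probabilistic statements refer to $\PP_0$. Both $\beta^\top\Sigma_O\beta$ and $\beta^\top S\beta$ tend to $\Delta$ in probability, uniformly in $O$.

Let $\cG$ be generated by $S$, $Y$ and any auxiliary randomness. Given $(\cG,O,\Theta)$, the law of $\mathbf R$ is invariant under left rotations and depends only on $S$. Thus $x$ has the law of $\mathbf R_0^\top\xi$, where $\mathbf R_0^\top\mathbf R_0=NS$ and $\xi$ is uniform on the unit sphere of $\RR^N$. A fixed number of coordinates of $\sqrt N\xi$ converge in total variation to independent standard normals. This has the following consequence.
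\begin{itemize}
\item[($*$)] Conditionally, any fixed number of linear forms $z_j^\top x$ are within $o(1)$ in total variation of a centered Gaussian vector with covariances $z_j^\top Sz_l$, uniformly in the vectors $z_j$.
\end{itemize}
Let $d$ be $\cG$-measurable, and apply ($*$) to $d$ and $\beta$. The likelihood ratios have conditional second moment $\exp(\beta^\top\Sigma_O\beta)$ given $(O,\Theta)$, which is bounded in probability. They are therefore uniformly integrable. A Gaussian change of measure now gives
\begin{equation}\label{eq:err}
Err_O\{\sign(d^\top x)\}=\EE_0\Big[\Phi\Big(-\frac{d^\top S\beta}{\sqrt{d^\top Sd}}\Big)\,\Big|\,O\Big]+o(1),
\end{equation}
uniformly in $d$ and $O$. Here $0/0$ is read as $0$.

\emph{Step 2: the posterior of the effects.} In Steps 2--5, $O$ is Haar distributed and the model is regular. In the eigenbasis of $S$, we have $U^\top Y=U^\top\Theta+\Xi$. By Lemma \ref{lem:vec}, given $\Lambda$ the noise $\Xi$ is independent of $(U,\Theta)$, and its law is a mixture of the laws $N(0,A^{-1}\otimes\Gamma_p)$. By Lemma \ref{lem:noise} and $\Gamma_p\to\Gamma$, it satisfies \eqref{eq:score} on average over $\Lambda$. Every subsequence thus has a further subsequence along which, almost surely, $\|S\|$ is bounded and the hypotheses of Lemma \ref{lem:transfer} hold conditionally on $\Lambda$. We may therefore use that lemma. Its bound (ii) also holds after averaging over $\Lambda$, since by (F3) the normalized conditional errors are uniformly bounded.

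Put $\bar\delta=\EE_0[\delta_K\mid\cG]$, $C_K=\Cov(\delta_K\mid\cG)$ and $B=Sf(S)^2$. Lemma \ref{lem:transfer}(i) gives, in probability,
\[
|C_K|\to0,\qquad \tr(BC_K)\to\int\lambda f^2\,[(\eta_*+s)^{-1}]_{KK}\,dF .
\]
Since $\delta_K$ is independent of $S$, we have $\delta_K^\top B\delta_K\to\alpha_K^2\int\lambda f^2dF$ in $L^1$. Hence
\[
\bar\delta^\top B\bar\delta=\EE_0[\delta_K^\top B\delta_K\mid\cG]-\tr(BC_K)\to q_* .
\]
Draw an independent copy of $(O,\Theta)$ from its conditional law given $\cG$, and denote the resulting vectors by $\delta_K'$ and $\beta'$. Since $|C_K|\to0$, the conditional second moments of $\bar\delta^\top B(\delta_K-\bar\delta)$ and $(\delta_K-\bar\delta)^\top B(\delta_K'-\bar\delta)$ tend to zero. Thus, in probability,
\begin{equation}\label{eq:ov1}
\bar\delta^\top B\bar\delta\to q_*,\qquad \bar\delta^\top B\delta_K\to q_*,\qquad \delta_K^\top B\delta_K'\to q_* .
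\end{equation}

\emph{Step 3: the posterior of the discriminant direction.} We claim that
\begin{equation}\label{eq:weak}
z^\top\{\beta-f(S)\delta_K\}\to0\quad\text{in probability}
\end{equation}
whenever $|z|$ is bounded in probability and $z$ is conditionally independent of $(O,\Theta)$ given $\cG$. Put
\[
S^+=\frac1{N+K}\Big\{NS+\sum_kn_k(\hat\delta_k-\delta_k)(\hat\delta_k-\delta_k)^\top\Big\}.
\]
The triple $(O,S,S^+)$ is independent of $\Theta$. By sufficiency, the law of $O$ given $(\cG,\Theta,z)$ is its law given $S^+$. Apply Lemma \ref{lem:vec} to $S^+$, and let $\tilde z,\tilde\delta$ be the coordinates of $z,\delta_K$ in its eigenbasis. Then $z^\top\beta=\tilde z^\top A\tilde\delta$.

By sign symmetry, the entries $A_{ij}$ with $i<j$ are conditionally centered and uncorrelated. Also $\sum_jA_{ij}^2\le a^{-2}$. The off-diagonal part of $\tilde z^\top A\tilde\delta$ therefore has conditional second moment at most $2a^{-2}|z|^2\max_j\tilde\delta_j^2$. This tends to zero in probability, because the basis is Haar distributed and independent of $\delta_K$. For the diagonal part, independence gives
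\[
\EE_0\sum_i\{A_{ii}-f(\lambda_i^+)\}^2\tilde\delta_i^2=\frac{\alpha_K^2}p\sum_i\EE_0\{A_{ii}-f(\lambda_i^+)\}^2\to0 ,
\]
where $\lambda_i^+$ are the eigenvalues of $S^+$. Hence $z^\top\{\beta-f(S^+)\delta_K\}\to0$. Finally,
\[
\EE_0|\{f(S^+)-f(S)\}\delta_K|^2=\frac{\alpha_K^2}p\,\EE_0|f(S^+)-f(S)|^2\to0 .
\]
To see the last limit, approximate $f$ in $L^2(F)$ by a bounded Lipschitz function $\phi$. Then use $|\phi(S^+)-\phi(S)|\le\mathrm{Lip}(\phi)|S^+-S|$ and $\EE_0|S^+-S|^2=O(1)$. This proves \eqref{eq:weak}.

Put $d_*=f(S)\bar\delta$. Apply \eqref{eq:weak} with $z=Sd_*$ and with $z=S\beta'$. Apply it once more, with the two copies exchanged, with $z=Sf(S)\delta_K$. Together with \eqref{eq:ov1}, this gives
\begin{equation}\label{eq:ov2}
d_*^\top Sd_*\to q_*,\qquad d_*^\top S\beta\to q_*,\qquad\beta^\top S\beta'\to q_* .
\end{equation}

\emph{Step 4: proof of (i).} The smallest possible value of $\EE_OErr_O$ is $\frac12\EE_0\min(L_1,L_{-1})$, where
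\[
L_y=\EE_0\big[\exp(y\beta^\top x-\beta^\top\Sigma_O\beta/2)\mid Y,\mathbf R\big].
\]
Let $\zeta=(\beta-d_*)^\top x$ and $\zeta'=(\beta'-d_*)^\top x$. By sufficiency of $S$, they are independent and identically distributed given $(Y,\mathbf R)$. Statement ($*$) remains valid when we also condition on the second copy. By \eqref{eq:ov2}, $(d_*^\top x,\zeta,\zeta')$ thus converges in law to three independent centered normal variables, with variances $q_*$, $\Delta-q_*$ and $\Delta-q_*$.

For bounded continuous $\phi$, it follows that $\EE_0[\phi(\zeta)\mid Y,\mathbf R]$ has vanishing variance and converges to the mean of $\phi$ under $N(0,\Delta-q_*)$. Take $\phi(\zeta)=\min(e^{y\zeta},m)$, use $\beta^\top\Sigma_O\beta\to\Delta$, and let $m\to\infty$. We obtain
\[
L_y\ge\exp(y\,d_*^\top x-q_*/2)-o_P(1).
\]
Fatou's lemma now gives, for a standard normal scalar $Z$,
\[
\liminf_p\tfrac12\EE_0\min(L_1,L_{-1})\ge\tfrac12\EE\exp\big(-\sqrt{q_*}\,|Z|-q_*/2\big)=\Phi(-\sqrt{q_*}).
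\]

\emph{Step 5: proof of (ii).} Condition on the parameters, the retained data and the auxiliary randomness. Each candidate $\hat y_j$ is then a fixed function of the test point. Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:select}
Err_O(\hat y_{EB})\le\min_{j\le p}Err_O(\hat y_j)+O\big(p^{-1/4}\sqrt{\log p}\big),
\end{equation}
uniformly in $O$. This bound does not use regularity.

The direction $d$ of a candidate satisfies
\[
d-d_*=f'(S)\{p^{-1/2}\hat\Theta e_K-\bar\delta\}+\{f'(S)-f(S)\}\bar\delta .
\]
By Jensen's inequality, the last term has second moment at most $\alpha_K^2\|f'-f\|_{L^2(F)}^2+o(1)$. The first term is controlled by Lemma \ref{lem:transfer}(ii), since $\hat W=U^\top\hat\Theta$. First choose $\eps$ small. Then choose $\pi',\ell',f'$ close to $\pi,\ell,f$, with $a/2\le\ell'\le2b$ and $f'\le2/a$. This produces a fixed candidate for which $\limsup_p\EE_0|d-d_*|^2$ is as small as we wish. By \eqref{eq:err}, \eqref{eq:ov2} and $q_*>0$, the same is true of
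\[
\limsup_p\EE_O\big|Err_O\{\sign(d^\top x)\}-\Phi(-\sqrt{q_*})\big| .
\]
By \eqref{eq:select}, the positive part of $Err_O(\hat y_{EB})-\Phi(-\sqrt{q_*})$ tends to zero in $L^1$. By (i), so does the negative part.

\emph{Step 6: proof of (iii).} Now fix $O$, and take a candidate with $\pi'=N(0,\Omega')$ and $\eps=0$. Its direction is
\[
d=f'(S)\sum_kw_k(S)\hat\delta_k,\qquad w(\lambda)=\{\Omega'+\ell'(\lambda)\Gamma_p\}^{-1}\Omega'e_K .
\]
The effects and the errors $\hat\delta_k-\delta_k$ are independent of $S$ and have finite fourth moments. Given $S$, the quadratic forms $d^\top S\beta$ and $d^\top Sd$ therefore have variance $O(\|S\|^2/p)$, uniformly in $O$. Their conditional means are traces whose laws do not depend on $O$. By \eqref{eq:LP}, with $\Gamma$ in place of $\Gamma_p$ in $w$,
\[
d^\top S\beta\to\int\lambda f'f\,w^\top\Omega e_K\,dF,\qquad
d^\top Sd\to\int\lambda f'^2\,w^\top(\Omega+\ell\Gamma)w\,dF .
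\]
As $(\Omega',\ell',f')$ approaches $(\Omega,\ell,f)$, boundedly and in $L^2(F)$, both limits approach
\[
\int\lambda f^2\,\big[\Omega(\Omega+\ell\Gamma)^{-1}\Omega\big]_{KK}\,dF=q_0 .
\]
The last equality is the Woodbury identity. Equations \eqref{eq:err} and \eqref{eq:select} complete the proof.
\end{proof}

\end{document}
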